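\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cE{\mathcal{E}}
\def\mO{\mathcal{O}}
\def\w{\omega}
\def\ti{\tau_i(t)}

\begin{document}

\title{The Exact Value of Stale Gradients in Decentralized and Asynchronous Bregman Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a sum of relatively smooth convex functions can be minimized when the gradients of its terms arrive late. For every pattern of information flow, the minimax error of randomized algorithms is exactly $(L/a-\mu)R$. Here $L$ and $\mu$ are the relative smoothness and strong convexity constants, $R$ bounds the initial Bregman distance, and $a$ is computed from the pattern by a one-line recursion. The optimum is attained by a Bregman form of the table of stale surrogates in stochastic average ADMM, which needs no advance knowledge of the delays. On a network, the number of rounds needed for accuracy $\epsilon$ on convex problems is $\bar d\,LR/\epsilon$ up to an additive multiple of the diameter, where $\bar d$ is the mean distance between nodes. We also obtain the optimal linear rate on every network, and an ADMM version whose penalty parameter does not depend on the delays.
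\end{abstract}

\section{Introduction}

Bregman gradient methods \cite{BBT,LFN} apply to problems
\begin{equation}\label{eq:obj}
\min_{x\in\R^d}\ \phi(x)\equiv\frac1n\sum_{i=1}^n\ell_i(x)
\end{equation}
in which the curvature of the losses is measured against a convex kernel $h$ instead of a norm. This condition, called relative smoothness, covers Poisson inverse problems, whose gradients are not Lipschitz. It also covers statistical preconditioning, where $h$ is the loss on a subsample \cite{DEH}. In such applications the losses are often stored on different machines, so a gradient is already old when it reaches the place where it is used.

The batch method waits for all $n$ gradients before it moves. For a single loss, Dragomir {\em et al.} \cite{DTAB} proved that its error is optimal within a factor of about two in a broad class of methods. Acceleration is impossible even for the entropy kernel \cite{AO}. With several losses, waiting can be avoided: there are convergent incremental \cite{PLIAG,LTAP} and asynchronous \cite{CIMR} Bregman methods.

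However, these results do not say what an old gradient is worth. Given a network or a sequence of delays, what is the smallest error that an algorithm can guarantee, and which algorithm guarantees it? To our knowledge, no matching bounds have been published for delayed or decentralized optimization under relative smoothness. The classical Euclidean bounds hold up to constant factors and describe the communication by a summary, such as a spectral gap \cite{Scaman} or the depth and size of a dependency graph \cite{WWSMS}. Exact minimax values, such as that of \cite{Drori}, are much less common.

We answer the question exactly for every dependency graph. The starting point is the stochastic average ADMM (SA-ADMM) of Zhong and Kwok \cite{ZK}, in which every stored gradient keeps a proximal term centered at the point where it was computed. We attach to each stored term a number, its {\em stamp}, that counts the progress it represents. A short induction bounds the error in terms of the final stamp. Our main result is that no algorithm has a better guarantee, even if it is randomized and knows the kernel completely.

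{\bf Notation.} The norm $\|\cdot\|$ is Euclidean, and $r_+=\max(r,0)$. A {\em kernel} is a differentiable, strictly convex $h:\R^d\to\R$ with $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. For differentiable $f$, let $D_f(x,z)=f(x)-f(z)-\nabla f(z)^T(x-z)$. Throughout, we assume
\begin{equation}\label{eq:rel}
\mu_iD_h(x,z)\le D_{\ell_i}(x,z)\le L_iD_h(x,z)\quad\forall x,z,
\end{equation}
with $0\le\mu_i<L_i$, and that $\phi$ has a minimizer $x^*$ with $D_h(x^*,x_0)\le R$. We write
\[
L=\frac1n\sum_iL_i,\qquad \mu=\frac1n\sum_i\mu_i,\qquad q=\frac\mu L,\qquad \w_i=\frac{L_i-\mu_i}{nL},
\]
so that $\w_i>0$ and $\sum_i\w_i=1-q$.

\section{Batch and Delayed Bregman Methods}\label{sec:review}

The batch method iterates
\[
x_{t+1}\leftarrow\arg\min_x\ \nabla\phi(x_t)^Tx+LD_h(x,x_t).
\]
After $N$ iterations, its error is at most $LR/N$. If $\mu>0$, the error is at most $\mu R/((1-q)^{-N}-1)$ \cite{LFN}. The lower bound of \cite{DTAB} is $LR/(2N+1)$. It applies to methods that take linear combinations of $N$ evaluations each of $(\nabla\phi,\nabla h)$ and of the mirror map. Faster stochastic methods have been obtained under further assumptions on the kernel \cite{DEH,Zhang}, which we do not make.

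SA-ADMM \cite{ZK} replaces $\phi$, in the $x$-update of ADMM, by
\begin{equation}\label{eq:P}
P_t(x)=\frac1n\sum_{i=1}^n\Big[\ell_i(x_{\ti})+\nabla\ell_i(x_{\ti})^T(x-x_{\ti})+L_iD_h(x,x_{\ti})\Big],
\end{equation}
with $h=\frac12\|\cdot\|^2$ and $L_i=L$. There, $\ti$ is the last iteration at which $i$ was drawn by uniform sampling, and the losses contribute $nLR/T$ to the error bound after $T$ iterations. Without the constraint, this table is Mairal's MISO \cite{Mairal}. Mokhtari {\em et al.} \cite{DIAG} showed, by an $n$-term recurrence, that its cyclic version is faster than gradient descent. Mishchenko {\em et al.} \cite{MIMA} used the same kind of averaging to obtain stepsizes that do not depend on delays. Bregman versions of these two methods appear in \cite{LTAP} and \cite{CIMR}.

To compare all such methods, we use the graph oracle model of Woodworth {\em et al.} \cite{WWSMS}, with a separate oracle for each loss. A {\em pattern} has events $1,\dots,T+1$. Event $t\le T$ has a label $k(t)$ and queries the value and gradient of $\ell_{k(t)}$ at a point $x_t$. Event $T+1$ produces the output. Each event has a {\em past} $\cP_t\subseteq\{1,\dots,t-1\}$, and information can be forwarded:
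\begin{equation}\label{eq:trans}
s\in\cP_t\ \Longrightarrow\ \cP_s\subseteq\cP_t .
\end{equation}
An event is {\em complete} if all $n$ labels occur in its past. We assume that the output is complete. Queries outside its past have no effect, so we also take $\cP_{T+1}=\{1,\dots,T\}$.

An algorithm knows $h$, $x_0$, all constants and the pattern. Its action at event $t$ is any measurable function of a shared random seed and the answers at the events in $\cP_t$. The {\em minimax error} of the pattern is
\[
\cE=\sup_{d,\,h,\,x_0}\ \inf_{\text{algorithms}}\ \sup_{\ell_1,\dots,\ell_n}\ \E\big[\phi(\text{output})-\phi(x^*)\big].
\]

\section{Stamped Surrogate Averaging (SSA)}

The function (\ref{eq:P}) majorizes $\phi$ however old its entries are. It can therefore be formed at any complete event, from the entries available there. Two choices remain: which entry to use for each loss, and how to average the iterates. The stamps determine both.

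\subsection{Algorithm}

The stamp of event $t$ is
\begin{equation}\label{eq:stamp}
a_t=\begin{cases}1+\sum_{i}\w_i\,a_{\ti}&\text{if $t$ is complete},\\ 0&\text{otherwise},\end{cases}
\end{equation}
where $\ti$ is an event of largest stamp among those in $\cP_t$ with label $i$. Stamps depend only on the pattern and the constants. Enlarging a past cannot decrease the stamp, so $a_s\le a_t$ for $s\in\cP_t$. At complete events,
\begin{equation}\label{eq:b}
1-qa_t=\sum_i\w_i(1-qa_{\ti}),
\end{equation}
and hence $qa_t<1$ for all $t$. When $\mu=0$, $N$ batch iterations give stamp $N$. A stamp can thus be read as an equivalent number of batch iterations.

We begin with the unconstrained problem (\ref{eq:obj}). A complete event minimizes $P_t$, that is, it solves
\begin{equation}\label{eq:x}
\nabla h(x_t)=\frac1{nL}\sum_i\big[L_i\nabla h(x_{\ti})-\nabla\ell_i(x_{\ti})\big].
\end{equation}
It also forms the convex combination
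\begin{equation}\label{eq:avg}
\hat x_t=\frac1{a_t}\Big(x_t+\sum_i\w_i\,a_{\ti}\,\hat x_{\ti}\Big).
\end{equation}
The procedure is given in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Stamped surrogate averaging (SSA).}\label{alg}
\begin{algorithmic}[1]
\FOR{each event $t$, once its past is available}
\IF{$t$ is complete}
\STATE for each $i$, select the available entry $\ti$ of largest stamp;
\STATE compute $a_t$, $x_t$ and $\hat x_t$ from (\ref{eq:stamp}), (\ref{eq:x}) and (\ref{eq:avg});
\ELSE
\STATE set $a_t\leftarrow0$ and $x_t,\hat x_t\leftarrow x_0$;
\ENDIF
\STATE if $t\le T$, publish the entry $(k(t),a_t,x_t,\hat x_t,\nabla\ell_{k(t)}(x_t))$;
\ENDFOR
\STATE {\bf Output:} $\hat x_{T+1}$.
\end{algorithmic}
\end{algorithm}

Now consider minimizing $\Phi(x,y)=\phi(x)+\psi(y)$ subject to $Ax+By=c$, where $\psi$ is closed, proper and convex. Here we set all $\mu_i=0$, so $\sum_i\w_i=1$. Each entry also stores $y_t$ and a scaled multiplier $\alpha_t$. With $\bar y_t=\sum_i\w_iy_{\ti}$ and $\bar\alpha_t=\sum_i\w_i\alpha_{\ti}$, a complete event computes
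\begin{align}
x_t&\leftarrow\arg\min_x\ P_t(x)+\tfrac\rho2\|Ax+B\bar y_t-c+\bar\alpha_t\|^2,\label{eq:ax}\\
y_t&\leftarrow\arg\min_y\ \psi(y)+\tfrac\rho2\|Ax_t+By-c+\bar\alpha_t\|^2,\label{eq:ay}\\
\alpha_t&\leftarrow\bar\alpha_t+Ax_t+By_t-c.\label{eq:aa}
\end{align}
We assume that the minimum in (\ref{eq:ay}) is attained. The average $\hat y_t$ is formed as in (\ref{eq:avg}). Incomplete events use $y_t=\hat y_t=y_0\in\operatorname{dom}\psi$ and $\alpha_t=0$.

\subsection{Discussion}

For a single table, (\ref{eq:x}) is the Bregman Finito/MISO update of \cite{LTAP}, and it is close to the server update of \cite{CIMR}. In SSA, different events may see different tables, and no server is needed. The stamps (\ref{eq:stamp}) and the weights (\ref{eq:avg}) are what make the guarantee exact. Since (\ref{eq:x}) and (\ref{eq:avg}) involve only sums over entries, nodes of a tree network can forward partial sums, as in RelaySum \cite{Relay}. On a general network, messages may contain up to $n$ entries.

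SA-ADMM keeps one current multiplier, and its analysis relies on uniform sampling. In (\ref{eq:ax})--(\ref{eq:aa}), the multiplier is stored in the table and averaged with the same weights as the proximal terms. All parts of the usual ADMM potential then obey one recursion, whatever the delays.

\subsection{Convergence Analysis}

Let $a=a_{T+1}$ be the stamp of the output. The first two theorems are upper bounds, and are proved in Appendix~\ref{app:upper}. They hold for every run, so the pattern may be chosen by an adversary as the computation proceeds.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} satisfies $\phi(\hat x_{T+1})-\phi(x^*)\le(L/a-\mu)\,D_h(x^*,x_0)$.
\end{theorem}

\begin{theorem}\label{thm:admm}
Let $(x^*,y^*)$ solve the constrained problem. For all $\rho>0$ and $\gamma\ge0$, the updates (\ref{eq:ax})--(\ref{eq:aa}) satisfy
\[
\Phi(\hat x_{T+1},\hat y_{T+1})-\Phi(x^*,y^*)+\gamma\|A\hat x_{T+1}+B\hat y_{T+1}-c\|
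\le\frac1a\Big[LD_h(x^*,x_0)+\frac\rho2\|B(y^*-y_0)\|^2+\frac{\gamma^2}{2\rho}\Big].
\]
\end{theorem}

\begin{remark}
The same proofs apply to kernels with a restricted domain, provided that the updates have solutions in its interior and $x^*\in\operatorname{dom}h$.
\end{remark}

The main result shows that Theorem~\ref{thm:upper} cannot be improved for any pattern. Appendix~\ref{app:lower} contains the proof.

\begin{theorem}\label{thm:exact}
For every pattern, every $R>0$ and all constants $0\le\mu_i<L_i$,
\[
\cE=\Big(\frac La-\mu\Big)R .
\]
\end{theorem}

In the hard instance, the optimum is a hidden path in a tree, and each loss holds one part of every pointer along the path. A query inspects a limited number of nodes, so it can advance only as far as it can enumerate the parts that are unknown in its past. The resulting bound on its depth is the recursion (\ref{eq:stamp}). The construction combines pointer chasing \cite{NW} with nearly piecewise linear kernels, as used in \cite{DTAB}. The treatment of randomization follows the approach of \cite{WS,WWSMS}.

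An algorithm may also be allowed to choose $k(t)$ together with $x_t$. The same construction shows that this adds at most one to the best stamp available.

\begin{theorem}\label{thm:adaptive}
Fix the pasts $\cP_t$. Let the algorithm choose its labels adaptively and at random, subject to $(k(1),\dots,k(T))$ lying in a given set $\mathcal K$ whatever the answers. Let $\theta$ be the largest $a_t$ over $t\le T$ and all label sequences in $\mathcal K$. Then the minimax error is at least
\[
\Big(\frac{L}{1+(1-q)\theta}-\mu\Big)R .
\]
\end{theorem}

\begin{remark}
Both lower bounds hold for twice continuously differentiable instances, and for any oracle whose answer is determined by the loss on an arbitrarily small neighborhood of the query. They concern the worst kernel, and the dimension of the construction is very large. Particular kernels, including the Euclidean one, admit faster methods.
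\end{remark}

\section{Applications}

By Theorem~\ref{thm:exact}, finding the complexity of a system reduces to solving (\ref{eq:stamp}). We do this in three settings. The calculations are in Appendix~\ref{app:cor}.

First, let node $i$ of a network query $\ell_i$ once in each round $r=1,2,\dots$. An answer obtained by node $j$ in round $r$ can be used by node $i$ from round $r+d_{ij}$ on. The $d_{ij}$ are positive integers with $d_{ik}\le d_{ij}+d_{jk}$, and need not be symmetric. For a graph, take $d_{ii}=1$ and hop distances otherwise. Any one node gives the output in round $N$. Let $d_{\max}=\max_{i,j}d_{ij}$.

\begin{corollary}\label{cor:net}
If $\mu=0$ and $N>2d_{\max}$, then, with $\bar d=\sum_{i,j}\w_i\w_jd_{ij}$,
\[
\frac{\bar d\,LR}{N+d_{\max}}\le\cE\le\frac{\bar d\,LR}{N-2d_{\max}} .
\]
If $\mu>0$, then $\cE=\Theta(\lambda^N)$ as $N\to\infty$, where $\lambda\in(0,1)$ is the unique number for which the matrix $(\w_j\lambda^{-d_{ij}})_{i,j}$ has spectral radius one.
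\end{corollary}

On a graph, the batch method spends a diameter's worth of rounds on each iteration. The optimal cost is the mean distance, which can be smaller by an unbounded factor (Table~\ref{tbl}).

\begin{table}[ht]
\caption{Leading term of the cost of accuracy $\epsilon$, in units of $LR/\epsilon$, for $L_i=L$ and $\mu=0$.}\label{tbl}
\centering
\begin{tabular}{l|c|c|c}\hline
system&cost measure&batch method&optimal (SSA)\\\hline
undirected graph&rounds&diameter&$\bar d$\\
ring&rounds&$\sim n/2$&$\sim n/4$\\
path&rounds&$\sim n$&$\sim n/3$\\
star with a tail of $\lfloor\sqrt n\rfloor$ nodes&rounds&$\sim\sqrt n$&$\mO(1)$\\
one processor&queries&$n$&$(n+1)/2$\\\hline
\end{tabular}
\end{table}

Next, suppose that the losses are evaluated at different frequencies, for example because the workers have different speeds.

\begin{corollary}\label{cor:budget}
Let $\mu=0$, and allow at most $N_i\ge1$ queries to $\ell_i$. There is a pattern on which SSA has error at most $\frac Rn\sum_iL_i/N_i$. For any pasts, and even with adaptive labels, the minimax error is at least $\frac R{3n}\sum_iL_i/N_i$.
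\end{corollary}

Finally, consider one processor that sees all earlier answers and chooses which loss to query next.

\begin{corollary}\label{cor:seq}
Let $L_i=L$, $\mu_i=\mu$ and $T\ge n$. If $\mu=0$, the minimax error after $T$ queries lies between
\[
\frac{(n+1)LR}{2T+n-1}\qquad\text{and}\qquad\frac{(n+1)LR}{2(T-n+1)} .
\]
If $\mu>0$, it lies between $(1-q)\mu R\lambda^{T-1}$ and $LR\lambda^{T-n+1}$, where $\lambda\in(0,1)$ solves $\frac{1-q}n\sum_{j=1}^n\lambda^{-j}=1$. SSA with the cyclic order attains both upper bounds.
\end{corollary}

The cyclic order is thus asymptotically optimal, including the constant. It is faster than the batch method by a factor of $2n/(n+1)$ on convex problems.

\section{Conclusion}

We found the exact minimax error of relatively smooth convex minimization for every pattern of information flow. It is attained by keeping each stale gradient together with its own proximal term, and by weighting the iterates according to their stamps. The model places no limit on message size, and the lower bound uses a kernel built for the purpose. It remains to find the corresponding values under bandwidth limits, and for fixed kernels such as the entropy.

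\appendices

\section{Proofs of Theorems~\ref{thm:upper} and \ref{thm:admm}}\label{app:upper}

\begin{lemma}\label{lem:avg}
Let $G$ be convex, and let $\hat z_t$ be formed from points $z_t$ as in (\ref{eq:avg}). Suppose that $U_t=U_0$ at incomplete events, and that $G(z_t)+U_t\le\sum_i\w_iU_{\ti}$ at complete events. Then $a_tG(\hat z_t)+U_t\le(1-qa_t)U_0$ for all $t$.
\end{lemma}

\begin{IEEEproof}
At incomplete events the claim is an equality. At a complete event, convexity, induction and (\ref{eq:b}) give
\[
a_tG(\hat z_t)+U_t\le G(z_t)+U_t+\sum_i\w_ia_{\ti}G(\hat z_{\ti})
\le\sum_i\w_i\big[a_{\ti}G(\hat z_{\ti})+U_{\ti}\big]\le(1-qa_t)U_0 .
\]
\end{IEEEproof}

By (\ref{eq:rel}), we have $\phi(x_t)\le P_t(x_t)$ and $P_t(x^*)\le\phi(x^*)+L\sum_i\w_iD_h(x^*,x_{\ti})$. Also $D_{P_t}=LD_h$, because $P_t-Lh$ is affine. Therefore
\begin{equation}\label{eq:step}
\phi(x_t)-\phi(x^*)+LD_h(x^*,x_t)\le L\sum_i\w_iD_h(x^*,x_{\ti})-\nabla P_t(x_t)^T(x^*-x_t).
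\end{equation}
For Theorem~\ref{thm:upper}, $\nabla P_t(x_t)=0$. Apply Lemma~\ref{lem:avg} with $G=\phi-\phi(x^*)$ and $U_t=LD_h(x^*,x_t)\ge0$, and divide by $a$.

For Theorem~\ref{thm:admm}, fix a vector $\alpha$ and let
\begin{align*}
G(x,y)&=\Phi(x,y)-\Phi(x^*,y^*)+\rho\,\alpha^T(Ax+By-c),\\
U_t&=LD_h(x^*,x_t)+\tfrac\rho2\|B(y^*-y_t)\|^2+\tfrac\rho2\|\alpha-\alpha_t\|^2 .
\end{align*}
We use the standard ADMM calculation \cite{HY}. Put $r=\alpha_t-\bar\alpha_t$ and $v=B(y_t-\bar y_t)$. The optimality conditions for (\ref{eq:ax}) and (\ref{eq:ay}) give
\[
\nabla P_t(x_t)=-\rho A^T(\alpha_t-v),\qquad \psi(y_t)-\psi(y^*)\le\rho\,\alpha_t^TB(y^*-y_t).
\]
Feasibility gives $A(x^*-x_t)=-r-B(y^*-y_t)$. Combining these with (\ref{eq:step}),
\begin{align*}
&G(x_t,y_t)+LD_h(x^*,x_t)-L\sum_i\w_iD_h(x^*,x_{\ti})
\le\rho\big[(\alpha-\alpha_t)^Tr+v^Tr+v^TB(y^*-y_t)\big]\\
&\qquad=\tfrac\rho2\big[\|\alpha-\bar\alpha_t\|^2-\|\alpha-\alpha_t\|^2+\|B(y^*-\bar y_t)\|^2-\|B(y^*-y_t)\|^2-\|r-v\|^2\big].
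\end{align*}
Jensen's inequality for $\bar\alpha_t$ and $\bar y_t$ now yields $G(x_t,y_t)+U_t\le\sum_i\w_iU_{\ti}$. Lemma~\ref{lem:avg} gives $G(\hat x_{T+1},\hat y_{T+1})\le U_0/a$, with $\alpha_0=0$. The iterates do not depend on $\alpha$, so we may maximize both sides over $\|\rho\alpha\|\le\gamma$. This proves the theorem.

\section{Proofs of Theorems~\ref{thm:exact} and \ref{thm:adaptive}}\label{app:lower}

Both theorems follow from one statement.

\begin{proposition}\label{prop}
Let $\theta_1,\dots,\theta_n\ge0$ and $Z=1+\sum_i\w_i\theta_i$. Assume that $qZ<1$ and $\theta_i\le Z$ for all $i$. Consider algorithms, with fixed or adaptive labels, for which $a_t\le\theta_{k(t)}$ for all $t\le T$ whatever the answers. Their minimax error is at least $(L/Z-\mu)R$.
\end{proposition}

For Theorem~\ref{thm:exact}, take $\theta_i=a_{\tau_i(T+1)}$. Then $Z=a$, the assumptions hold by the properties of stamps, and Theorem~\ref{thm:upper} gives the reverse inequality. For Theorem~\ref{thm:adaptive}, take $\theta_i=\theta$. Then $Z-\theta=1-q\theta>0$ and $1-qZ=(1-q)(1-q\theta)>0$. We now prove the proposition.

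\subsection{The Random Tree}

For $z\ge0$, define
\[
W(z)=1-qz-\sum_i\w_i(z-\theta_i)_+ .
\]
This function is nonincreasing and $1$-Lipschitz, with $W(0)=1$ and $W(Z)=0$. Moreover,
\begin{equation}\label{eq:W}
\sum_i\w_i\min(z,\theta_i)=W(z)+z-1 .
\end{equation}
Fix $0<\Delta<(1-qZ)/7$, and let $K$ be the largest integer with $W(K\Delta)>2\Delta$. Then $K\Delta<Z$ and $W(K\Delta)\le3\Delta$. Put
\[
m_i=\lfloor\theta_i/\Delta\rfloor+1,\qquad m=\min_im_i,\qquad \underline\w=\min_i\w_i .
\]
We have $m\le K$. Otherwise $K\Delta\le\theta_i$ for all $i$, which would give $W(K\Delta)\ge1-qZ>3\Delta$.

Let $M$ be a large integer. Below, $o(1)$ refers to $M\to\infty$ with the preceding quantities fixed, uniformly over algorithms and over the random choices in the instance. For $0\le j\le K$, set
\[
\delta_j=M^{-W(j\Delta)+2\Delta},\qquad
e_{ij}=\begin{cases}1&j=0,\\ \w_i\Delta&1\le j\le m_i,\\ 0&j>m_i.\end{cases}
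\]
Note that $\delta_0\le\delta_1\le\dots\le\delta_K$.

The tree has levels $V_{-1}=\{\text{root}\},V_0,\dots,V_K$. The children of $v\in V_{j-1}$ are the pairs $(v,\xi)$ with $\xi\in\prod_i\{1,\dots,\lceil M^{e_{ij}}\rceil\}$. Thus $|V_0|=M^n$. We write $u_l$ for the level-$l$ node on the path from the root to $u$.

For each $v\in V_{j-1}$ and each $i$, draw an independent uniform {\em symbol} $s_i(v)\in\{1,\dots,\lceil M^{e_{ij}}\rceil\}$. The {\em true path} starts at $v^*_{-1}=\text{root}$ and continues by $v^*_j=(v^*_{j-1},s(v^*_{j-1}))$. A node $u=(v,\xi)\in V_j$ has the weights
\[
w_i(u)=\begin{cases}\mathbf 1[\xi_i\ne s_i(v)]&j\le m_i,\\ \mathbf 1[u\ne v^*_j]&j>m_i.\end{cases}
\]
All weights vanish on the true path.

\subsection{The Instance on the Simplex}

The coordinates of $x\in\R^d$ are indexed by $V_K$. Let $x[u]$ be the sum of the coordinates at the leaves of the subtree of $u$, and let $|x|[u]$ be the sum of their absolute values. Let $\mathcal S$ be the probability simplex, and let $p^*$ be its vertex at $v_K^*$.

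Let $\sigma$ be the convolution of $r\mapsto r_+$ with a smooth even probability density supported on $[-1,1]$. It is smooth and convex, with $0\le\sigma'\le1$ and $\sigma(r)\ge r_+$, and $\sigma(r)=r_+$ for $|r|\ge1$. The function $\sigma_\delta(r)=\delta\sigma(r/\delta-2)$ is nonnegative, vanishes for $r\le\delta$, and satisfies $r-2\delta\le\sigma_\delta(r)\le r_+$. With $\eta=M^{-n-1}$, define
\begin{align*}
g^0_i(x)&=\frac1{\underline\w}\sum_{u\in V_0}w_i(u)\,\sigma_\eta(x[u])+\Delta\sum_{j=1}^K\sum_{u\in V_j}w_i(u)\,\sigma_{\delta_j}(x[u]),\\
h^0(x)&=\frac1{\underline\w}\sum_{u\in V_0}\big(\sigma_\eta(x[u])-x[u]+2\eta\big)+\Delta\sum_{j=1}^K\sum_{u\in V_j}\sigma_{\delta_j}(x[u]).
\end{align*}
These functions are nonnegative and convex, and $h^0-g_i^0$ is convex. The function $h^0$ does not depend on the symbols. For large $M$, the number $\zeta=Z-K\Delta-2/(\underline\w M)$ is positive, and
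\begin{equation}\label{eq:vertex}
g_i^0(p^*)=0,\qquad h^0(p^*)\le Z-\zeta .
\end{equation}

\begin{lemma}\label{lem:cost}
Let $F^0=qh^0+\sum_i\w_ig_i^0$. For all symbols and all $p\in\mathcal S$,
\[
F^0(p)\ge1-6\Delta-p[v_m^*]-o(1).
\]
\end{lemma}

\begin{IEEEproof}
For $u\in V_j$, let $E(u)=\sum_{l=0}^j\sum_ie_{il}w_i(u_l)$. Call $u$ {\em cheap} if $E(u)\le W(j\Delta)-3\Delta$. Along any path, the cheap nodes form an initial segment.

A node is determined by the set of pairs $(i,l)$ at which its path disagrees with the symbols, and by the values it takes at those pairs. The pair $(i,l)$ allows at most $M^{e_{il}}$ disagreeing values. Hence $V_j$ has at most $2^{n(K+1)}M^{W(j\Delta)-3\Delta}$ cheap nodes.

Give $u\in V_0$ the cost $C(u)=\mathbf 1[u\ne v_0^*]$. Give each deeper node the cost $C(u)=\Delta(q+\sum_i\w_iw_i(u))\le\Delta$. Call a node {\em counted} if it is cheap or lies in $V_0$. Discard the terms of $F^0$ that belong to other nodes, and the level-$0$ terms of $h^0$. Using $\sigma_\delta(r)\ge r-2\delta$ on the rest gives
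\begin{equation}\label{eq:flow}
F^0(p)\ge\sum_{u\text{ counted}}C(u)\,p[u]-\frac2M-2K\,2^{n(K+1)}M^{-\Delta}.
\end{equation}
The sum is the $p$-average, over leaves, of the total cost of the counted nodes on the path to the leaf. It suffices to show that this total is at least $1-6\Delta$ for each leaf $u$ with $u_m\ne v_m^*$.

If $u_0\ne v_0^*$, the total is at least $1$. Otherwise $u_0$ is cheap. Let $u_j$ be the last cheap node on the path, and let $z=j\Delta$. For $l>m_i$, we have $w_i(u_l)=1$, because $l>m$. Since $m_i\Delta\le\theta_i+\Delta$, the total is
\[
qz+E(u_j)+\Delta\sum_i\w_i(j-m_i)_+\ \ge\ E(u_j)+1-W(z)-\Delta .
\]
If $j=K$, then $W(z)\le3\Delta$, and the total is at least $1-4\Delta$. If $j<K$, then $u_{j+1}$ is not cheap, so
\[
E(u_j)\ge E(u_{j+1})-\Delta>W(z+\Delta)-4\Delta\ge W(z)-5\Delta .
\]
The total is then at least $1-6\Delta$.
\end{IEEEproof}

\subsection{Extension to the Whole Space}

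We next make queries far from $\mathcal S$ uninformative. Define
\[
\Gamma(x)=\|x\|^2-1+\Lambda_0\Big[\Big(\sum_{u\in V_K}x_u-1\Big)^2+\sum_{u\in V_K}(-x_u)_+^3\Big],\qquad Q=\{\Gamma\le2\}.
\]
Then $\Gamma$ is $C^2$, $\nabla^2\Gamma\succeq2I$, and $\Gamma\le0$ on $\mathcal S$. As $\Lambda_0\to\infty$, the compact set $Q$ shrinks to $\mathcal S$. There are only finitely many choices of symbols. By continuity and Lemma~\ref{lem:cost}, we can therefore fix $\Lambda_0$, independent of the symbols, so that all $x\in Q$ satisfy
\begin{equation}\label{eq:Q}
\|x\|_1\le2,\qquad F^0(x)\ge1-7\Delta-|x|[v_m^*]-o(1).
\end{equation}
Set
\[
g_i=g_i^0+\sigma\big(\Lambda_1(\Gamma-1)-g_i^0\big),\qquad h=h^0+\Lambda_2\,\Gamma_+^3+\zeta\|\cdot\|^2 .
\]
The map $(y,z)\mapsto y+\sigma(z-y)$ is convex, nondecreasing in each argument, and at least $\max(y,z)$. Hence $g_i$ is convex and $g_i\ge g_i^0$.

We choose $\Lambda_1$ and then $\Lambda_2$ to work for all of the finitely many assignments of weights in $\{0,1\}$. The function $g_i^0$ is nonnegative and grows at most linearly, while $\Gamma\ge\|x\|^2-1$. So a large enough $\Lambda_1\ge2/(1-q)$ gives
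\[
g_i=g_i^0\ \text{ on }\{\Gamma<1/2\},\qquad g_i=\Lambda_1(\Gamma-1)\ \text{ outside }Q .
\]
On $\{\Gamma\ge1/2\}$, we have $\nabla^2g_i\preceq C'\nabla^2\Gamma$ for some constant $C'$. This holds by compactness inside $Q$, and by the last formula outside $Q$. On the same set, $\nabla^2h\succeq\frac34\Lambda_2\nabla^2\Gamma$. Take $\Lambda_2=4C'/3$. On $\{\Gamma<1/2\}$, we have $\nabla^2g_i=\nabla^2g_i^0\preceq\nabla^2h^0\preceq\nabla^2h$. Thus $h-g_i$ is convex on $\R^d$.

The function $h$ is a kernel and does not depend on the symbols. Let
\[
x_0=\arg\min h,\qquad \ell_i=\mu_ih+(L_i-\mu_i)g_i .
\]
These losses satisfy (\ref{eq:rel}), and $\phi=LF$ with $F=qh+\sum_i\w_ig_i\ge F^0$.

By (\ref{eq:vertex}), $g_i(p^*)=0$ and $h(p^*)\le Z$, so $F(p^*)\le qZ$. If $q=0$, then $x^*=p^*$ is a minimizer. If $q>0$, then $F$ is strongly convex, and its minimizer satisfies $qh(x^*)\le F(x^*)\le qZ$. Since $h\ge0$, in both cases
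\begin{equation}\label{eq:radius}
D_h(x^*,x_0)=h(x^*)-h(x_0)\le Z .
\end{equation}
Outside $Q$, we have $F\ge(1-q)\Lambda_1\ge1$. Together with (\ref{eq:Q}), this shows that every $x\in\R^d$ satisfies
\begin{equation}\label{eq:gap}
F(x)-F(x^*)\ge1-qZ-7\Delta-\mathbf 1[x\in Q]\,|x|[v_m^*]-o(1).
\end{equation}

\subsection{What the Queries Reveal}

Call $u\in V_j$, $j\ge0$, {\em heavy} for $x$ if $x\in Q$ and $|x|[u]\ge\delta_j$. Level $j$ has at most $2/\delta_j$ heavy nodes. The parent of a heavy node is heavy or is the root. Near $x$, the function $\ell_i$ depends on the weights $w_i(u)$ only for $u\in V_0$ and for heavy $u$. Indeed, if $x\in Q$, all other terms of $g_i^0$ vanish near $x$. If $x\notin Q$, then near $x$ the function $\ell_i$ does not depend on the weights at all.

Fix the seed of the algorithm. We first study an {\em ideal run}, in which answers are computed with $w_i(u)$ replaced by $1$ on all levels $j>m_i$. Say that a query with label $i$ at $x$ {\em opens} $s_i(v)$ if $v$ is the root or a non-leaf node that is heavy for $x$. Each ideal answer is determined by the query and the symbols that it opens.

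Let $\mathcal F_t$ record the positions and values of the symbols opened in $\cP_t$. By (\ref{eq:trans}), the events of $\cP_t$ can be executed in increasing order without any other event. Each of them decides what to open from symbols that are already open. Hence, given $\mathcal F_t$, the remaining symbols are independent and uniform, and the action at event $t$ is determined.

For $u\in V_j$, let $H_t(u)$ be the sum of $e_{il}$ over the pairs $(i,l)$, $0\le l\le j$, for which $s_i(u_{l-1})$ has not been opened in $\cP_t$. Then
\begin{equation}\label{eq:guess}
\Pr(u=v_j^*\mid\mathcal F_t)\le M^{-H_t(u)} .
\end{equation}
Let $\mathcal B$ be the event that, for some $t\le T$ and $0\le j\le K$, the node $v_j^*$ is heavy for $x_t$ and $H_t(v_j^*)>W(j\Delta)-\Delta$. A union bound over heavy nodes, using (\ref{eq:guess}), gives
\[
\Pr(\mathcal B)\le T\sum_{j=0}^K\frac2{\delta_j}M^{-W(j\Delta)+\Delta}=2T(K+1)M^{-\Delta}=o(1).
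\]

\begin{lemma}\label{lem:depth}
Outside $\mathcal B$, if $t\le T$ and $v_j^*$ is heavy for $x_t$, then $(j+1)\Delta\le a_t$.
\end{lemma}

\begin{IEEEproof}
We use induction on $t$. Let $z=j\Delta$. Since $\mathcal B$ does not occur, $H_t(v_j^*)\le W(z)-\Delta<1$. If $t$ were incomplete, some symbol at the root would be unopened, and we would have $H_t(v_j^*)\ge1$. So $t$ is complete.

Suppose that $l\ge1$ and that $s_i(v_{l-1}^*)$ was opened at $t'\in\cP_t$. Then $k(t')=i$ and $v^*_{l-1}$ is heavy for $x_{t'}$. By induction, $l\Delta\le a_{t'}\le a_{\ti}$. Thus at most $a_{\ti}/\Delta$ of these symbols are open. Using $m_i\Delta>\theta_i$, (\ref{eq:W}) and (\ref{eq:stamp}),
\[
H_t(v_j^*)\ge\sum_i\w_i\big(\min(z,\theta_i)-a_{\ti}\big)=W(z)+z-a_t .
\]
Comparing the two bounds on $H_t(v_j^*)$ gives $z+\Delta\le a_t$.
\end{IEEEproof}

\subsection{Completion of the Proof}

Work outside $\mathcal B$. By Lemma~\ref{lem:depth} and $a_t\le\theta_{k(t)}$, a query with label $i$ makes $v_j^*$ heavy only if $j+1<m_i$. This has two consequences.

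First, the ideal and real weights of loss $i$ differ only at the nodes $v_j^*$ with $j>m_i$. None of these is heavy for a query with label $i$. By induction over the events, the real run has the same queries, answers and output as the ideal run.

Second, for an $i$ with $m_i=m$, the symbol $s_i(v^*_{m-1})$ is never opened. Hence $H_{T+1}(v_m^*)\ge\underline\w\Delta$. Let $x$ be the output of the ideal run. Conditioning on $\mathcal F_{T+1}$ and applying (\ref{eq:guess}) to each $u\in V_m$,
\[
\E\Big[\mathbf 1_{\mathcal B^c}\,\mathbf 1[x\in Q]\,|x|[v_m^*]\Big]
\le\E\Big[\mathbf 1[x\in Q]\sum_{u\in V_m:\,H_{T+1}(u)\ge\underline\w\Delta}|x|[u]\,M^{-H_{T+1}(u)}\Big]\le2M^{-\underline\w\Delta}.
\]

On $\mathcal B$, the error of the real run is nonnegative. By (\ref{eq:gap}), its expected error in $\phi$ is therefore at least $L(1-qZ-7\Delta)-o(1)$. This bound holds for every seed. So, for every randomized algorithm, some choice of symbols gives at least this expected error, while $h$ and $x_0$ are the same for all choices.

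Finally, multiply $h$ and all the $\ell_i$ by $R/Z$. This preserves (\ref{eq:rel}), and turns (\ref{eq:radius}) into $D_h(x^*,x_0)\le R$. Letting $M\to\infty$ and then $\Delta\to0$ gives the lower bound $LR(1-qZ)/Z=(L/Z-\mu)R$. This proves Proposition~\ref{prop}.

\section{Proofs of the Corollaries}\label{app:cor}

\subsection{Corollary~\ref{cor:net}}

The triangle inequality gives (\ref{eq:trans}). Let $a_i(r)$ be the stamp of node $i$ in round $r$. It is nondecreasing in $r$, and is zero for $r\le\max_jd_{ij}$. For larger $r$,
\[
a_i(r)=1+\sum_j\w_j\,a_j(r-d_{ij}).
\]

Let $\mu=0$ and $\bar d_i=\sum_j\w_jd_{ij}$. The function $f_i(r)=(r-\bar d_i)/\bar d$ satisfies the same recursion. At incomplete events, $|a_i(r)-f_i(r)|\le d_{\max}/\bar d$. At complete events, $a_i(r)-f_i(r)$ is a convex combination of earlier differences, so the bound persists. Hence $N-2d_{\max}\le\bar d\,a_i(N)\le N+d_{\max}$, and Theorem~\ref{thm:exact} applies.

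Let $\mu>0$. The spectral radius of the positive matrix $(\w_j\lambda^{-d_{ij}})$ is continuous and strictly decreasing in $\lambda$. It tends to infinity as $\lambda\to0$, and equals $1-q$ at $\lambda=1$. So $\lambda$ exists and is unique. Let $\pi>0$ be a right Perron vector. At complete events, both $1-qa_i(r)$ and $\pi_i\lambda^r$ solve $b_i(r)=\sum_j\w_jb_j(r-d_{ij})$. Their ratio therefore stays between its extreme values over the finitely many incomplete events, and these values are positive. The claim follows from $\cE=LR(1-qa)/a$ and $1\le a<1/q$.

\subsection{Corollary~\ref{cor:budget}}

Let $S=\sum_i\w_i/N_i\le1$, so that $LRS=\frac Rn\sum_iL_i/N_i$. Query $\ell_i$ at the times $0,1/N_i,\dots,(N_i-1)/N_i$, and give the output at time $1$. Let each event see all strictly earlier queries. An event at time $z>0$ sees a query to $\ell_i$ made at time $z-1/N_i$ or later. By induction, its stamp is at least $1+\sum_i\w_i(z-1/N_i)/S=z/S$. Theorem~\ref{thm:upper} gives the upper bound.

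The lower bound uses an area argument familiar from broadcast scheduling \cite{Kadota}. Fix any labels that respect the budgets, and a complete event $t$. The first query to each loss has stamp $0$. For $0<z\le a_t$, let $\beta_i(z)$ be the largest stamp strictly below $z$ among the queries to $\ell_i$. The first event with stamp at least $z$ has only stamps below $z$ in its past. Thus $z\le1+\sum_i\w_i\beta_i(z)$, that is,
\[
\sum_i\w_i\big(z-\beta_i(z)\big)\le1 .
\]
The stamps of the queries to $\ell_i$ cut $[0,a_t]$ into at most $N_i$ intervals. By the Cauchy--Schwarz inequality, $\int_0^{a_t}(z-\beta_i(z))\,dz\ge a_t^2/(2N_i)$. Integrating the display gives $a_t\le2/S$. Theorem~\ref{thm:adaptive} now applies, with $1+\theta\le3/S$.

\subsection{Corollary~\ref{cor:seq}}

The stamps of the cyclic order are $\chi_1=\dots=\chi_n=0$ and $\chi_t=1+\frac{1-q}n\sum_{j=1}^n\chi_{t-j}$ for $t>n$. They are nondecreasing. For any order, the $\ti$ are $n$ distinct indices below $t$, so $a_t\le\chi_t$ by induction. We may therefore use Theorem~\ref{thm:upper} with $a=\chi_{T+1}$, and Theorem~\ref{thm:adaptive} with $\theta=\chi_T$.

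If $q=0$, every affine sequence of slope $2/(n+1)$ satisfies the recursion. Comparing initial values gives
\[
\frac{2(t-n)}{n+1}\le\chi_t\le\frac{2(t-1)}{n+1},
\]
from which both bounds follow. If $q>0$, the same comparison in (\ref{eq:b}) gives $\lambda^{t-1}\le1-q\chi_t\le\lambda^{t-n}$. The upper bound follows because $\chi_{T+1}\ge1$. For the lower bound, $Z=1+(1-q)\chi_T$ satisfies $Z<1/q$ and $1-qZ\ge(1-q)\lambda^{T-1}$.

\end{document}
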